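# The exact smoothness of admissible solutions under a positive lower limit of the Hoffman constant in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a system of linear inequalities, possibly infinite, which depends on finitely many real parameters. A positive lower limit of the Hoffman constant is known to make the multifunction of admissible solutions Lipschitz-like when the coefficients are uniformly Lipschitz. We ask how smooth a single admissible solution can be, assuming that the derivatives of the coefficients are uniformly bounded and uniformly Lipschitz. In a Hilbert space there is always a local solution whose derivative has modulus of continuity $O(\delta\sqrt{\log(1/\delta)})$. In infinite-dimensional Hilbert spaces this order cannot be improved, even for a denumerable system with two parameters, constant normals, quadratic right-hand sides and Hoffman constant identically equal to one. With one parameter the logarithm disappears. In $\ell_q$, $1<q<2$, the Hilbert space estimate is false.

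**Keywords** Parametric programming · Hoffman constant · Error bound · Smooth selection · Ilmanen's lemma · Paraconvex multifunction · Subdivision

**Mathematics Subject Classification** 90C31 · 49J53 · 54C65

## 1 Introduction

Let $X$ be a real Banach space, $T\subset\mathbb R^p$ an open set and $I$ an arbitrary set of indices. Given $a_i^*:T\to X^*$ and $b_i:T\to\mathbb R$, we consider the system

$$g_i(t,x):=\langle a_i^*(t),x\rangle+b_i(t)\le 0\quad\text{for all } i\in I. \tag{1}$$

Put $f(t,x):=\sup_{i\in I}g_i(t,x)$ and let $K(t)$ be the set of solutions of (1). The Hoffman constant [9] is

$$\alpha_f(t):=\inf_{x\notin K(t)}\frac{f(t,x)}{d(x,K(t))},$$

with $\inf\emptyset:=\infty$, and with $\alpha_f(t):=0$ if $K(t)=\emptyset$. Its formulas and its stability are studied in [1,3,18]. Jourani and Zagrodny [13] investigated the condition

$$\liminf_{t\to t_0}\alpha_f(t)>0, \tag{2}$$

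in which we allow the value $t=t_0$. They gave criteria for (2) for finite and for denumerable systems. They also proved that, for uniformly Lipschitz coefficients, (2) makes $K$ Lipschitz-like at $t_0$, see [13, Theorem 5.2].

Our aim is to find how far this conclusion can be improved when the coefficients are smoother. The multifunction itself has corners already for $K(t)=[\,|t|,\infty[$. We therefore look for a *selection*, that is, a mapping $t\mapsto x(t)\in K(t)$ defined near $t_0$. We assume that on a neighborhood of $t_0$ the coefficients are differentiable and, for some $\gamma>0$ and all $i\in I$,

$$\begin{aligned}\|Da_i^*(t)\|+\|Db_i(t)\|&\le\gamma,\\ \|Da_i^*(t)-Da_i^*(t')\|+\|Db_i(t)-Db_i(t')\|&\le\gamma|t-t'|.\end{aligned} \tag{3}$$

If $f(t_0,x_0)<0$ for some $x_0$, a constant selection exists. So the question concerns systems without a Slater point. The smoothness of a $C^1$ selection on a set $V$ is measured by

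$$\operatorname{osc}_V(Dx,\delta):=\sup\{\|Dx(t)-Dx(t')\| : t,t'\in V,\ |t-t'|\le\delta\}.$$

For $X=\mathbb R$ and $a_i^*=\pm1$ one has to insert a function between a semiconvex and a semiconcave one. Ilmanen's lemma [10], see also [2,7], provides a $C^{1,1}$ function, so that $\operatorname{osc}_V(Dx,\delta)=O(\delta)$. For finite-dimensional $X$, Fefferman, Israel and Luli [8] reduced the existence of $C^{1,1}$ selections to their existence on small finite sets of parameters, with constants depending on the dimensions. We refer to [11,14] for the smooth solvability of finite systems, and to [15] for obstacles to Lipschitz selection in infinite dimensions. None of these results decides whether Ilmanen's conclusion survives in a Hilbert space under (2) and (3).

We show that it does not, and we determine what replaces it. If $X$ is a Hilbert space and (2), (3) hold, then there is a selection on a neighborhood $V$ of $t_0$ with

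$$\operatorname{osc}_V(Dx,\delta)\le C\,\delta\sqrt{\log(1/\delta)},\qquad 0<\delta\le\tfrac12, \tag{4}$$

see Theorem 4.2. On the other hand, in Theorem 3.3 we construct in $\ell_2$ a denumerable system

$$\langle a_i^*,x\rangle+\lambda_i(t)\le|t|^2,\qquad t\in\ ]-2,2[^2, \tag{5}$$

with unit normals, affine functions $\lambda_i$ and $\alpha_f\equiv1$. Every $C^1$ selection of it near the origin satisfies the reverse of (4) for all small $\delta$, with another constant. Thus (4) is the exact answer in infinite-dimensional Hilbert spaces whenever $p\ge2$, and polynomial data do not help.

In $\ell_q$, $1<q<2$, the same construction forces the larger factor $(\log(1/\delta))^{1/q}$, while the factor $\log(1/\delta)$ suffices in every Banach space. We do not determine the exact order for these $\ell_q$. In Sect. 5 we show that Hilbert space systems with one parameter do have $C^{1,1}$ selections. We also show that with two parameters the Lipschitz constant of $Dx$ can be forced to grow at least like the square root of $\dim X$.

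Several ingredients are classical. Lemma 2.2 is a form of paraconvexity in the sense of Rolewicz [16], see also [12]. Subdividing and then returning to a constraint set is the method of proximity [17]. Lacunary series are the standard source of logarithmic moduli [19]. To our knowledge the new points are the choice of corrections in Lemma 4.1, which makes errors of different scales add in squares, and the construction of Sect. 3, which hides the curvature of a lacunary series in the thickness of the admissible sets.

## 2 Properties of admissible points and of spline subdivision

We first remove the boundary of the set of parameters.

**Lemma 2.1** *Assume (2) and (3). Without changing the system near $t_0$, we may suppose that $T=\mathbb R^p$, that (3) holds everywhere, that $\sup_t d(0,K(t))<\infty$, and that for some $\alpha>0$*

$$\alpha\,d(x,K(t))\le\max\{0,f(t,x)\}\quad\text{for all } t\in\mathbb R^p,\ x\in X. \tag{6}$$

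*Proof* Choose an open ball $U$ centered at $t_0$ on which (3) and (6) hold. Let $\chi:\mathbb R^p\to[0,1]$ be smooth, supported in $U$ and equal to $1$ near $t_0$. Compose all coefficients with $t\mapsto t_0+\chi(t)(t-t_0)$. This mapping takes values in $U$ and has bounded first and second derivatives, so (3), with another $\gamma$, and (6) hold on $\mathbb R^p$. For $x_0\in K(t_0)$ the new function $f(\cdot,x_0)$ is bounded above by $\gamma(1+\|x_0\|)\operatorname{diam}U$. Hence $d(x_0,K(\cdot))$ is bounded. □

**Lemma 2.2** *In the situation of Lemma 2.1, let $c_j\in K(t_j)$ for finitely many $j$. Let $t=\sum\nu_jt_j$ and $c=\sum\nu_jc_j$, where $\nu_j\ge0$ and $\sum\nu_j=1$. If $|t_j-t|\le\delta$, $\|c_j\|\le R$ and $\|c_j-c_l\|\le\Lambda\delta$ for all $j,l$, then*

$$d(c,K(t))\le\frac\gamma\alpha(1+R+\Lambda)\delta^2 .$$

*Proof* By Taylor's formula and (3),

$$0\ge g_i(t_j,c_j)\ge g_i(t,c_j)+D_tg_i(t,c_j)(t_j-t)-\gamma(1+R)\delta^2 .$$

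Replacing $D_tg_i(t,c_j)$ by $D_tg_i(t,c)$ costs at most $\gamma\Lambda\delta^2$. Multiply by $\nu_j$ and sum. The first-order terms cancel, so $g_i(t,c)\le\gamma(1+R+\Lambda)\delta^2$ for every $i$. Now apply (6). □

Next we recall standard facts on splines, see [5,6]. Let $B$ be the tensor product of $p$ centered cardinal B-splines of degree five. It is nonnegative, of class $C^4$ and compactly supported, and $\sum_{j\in\mathbb Z^p}B(t-j)=1$. Moreover,

$$B(t)=\sum_l\kappa_lB(2t-l),\qquad \kappa_l:=\prod_{\nu=1}^p2^{-5}\binom{6}{l_\nu+3}\quad\text{for } l\in\{-3,\dots,3\}^p,$$

and $\kappa_l:=0$ for other $l$. For a bounded family $c=(c_j)_{j\in\mathbb Z^p}$ in $X$ put $(Wc)_l:=\sum_j\kappa_{l-2j}c_j$. Let $\Delta^\beta$ be the forward difference corresponding to a multi-index $\beta$. We use three properties.

**(S1)** For fixed $l$ the weights $\kappa_{l-2j}$ have sum $1$, and $\sum_j\kappa_{l-2j}\,j=l/2$. The positive weights are at least $32^{-p}$. Their indices satisfy $|2j-l|_\infty\le3$ and contain a block $j(l)+\{0,1,2\}^p$.

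**(S2)** If $|\beta|\le3$, then $2^{|\beta|}(\Delta^\beta Wc)_l$ is a convex combination of the vectors $(\Delta^\beta c)_j$ with $|2j-l|_\infty\le3$.

**(S3)** The spline $x(t)=\sum_jc_jB(t/\delta-j)$ equals $\sum_l(Wc)_lB(2t/\delta-l)$. For $|\beta|\le2$ it satisfies $\|\partial^\beta x(t)\|\le\delta^{-|\beta|}\sup_j\|(\Delta^\beta c)_j\|$.

In one variable the weights in (S1) are $(6,20,6)/32$ and $(1,15,15,1)/32$. In (S2), taking $b$ differences replaces the symbol $2^{-5}(1+z)^6z^{-3}$ by $2^{-5}(1+z)^{6-b}z^{b-3}$. The even and the odd coefficients of the latter both have sum $2^{-b}$.

## 3 An example with Hoffman constant one and without $C^{1,1}$ selections

Fix $1<q\le2$ and let $r\ge2$ be the conjugate exponent. In this section $X=\ell_q$ and $X^*=\ell_r$ consist of complex sequences indexed by $k\ge1$. They are regarded as real spaces, with $\langle u,x\rangle=\operatorname{Re}\sum\bar u_kx_k$. For $q=2$ this is the real separable Hilbert space. We write $t=(s,\tau)\in\mathbb R^2$. The letter $C$ stands for constants depending only on $q$.

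We shall define $K(t)$ by its support function. Its center will be a lacunary series whose mixed second derivative has norm of order $n^{1/q}$ when $|\tau|\approx2^{-n}$. The set will be thick enough for its support function to be semiconcave in $t$. Along certain rotating directions it will be so thin that every selection inherits the irregularity of the center.

Let $S$ be the shift, $(Sv)_k=v_{k+1}$, and let

$$P(z):=(1-z/2)(1-z/4)(1-z/8)(1-z/16).$$

For $u\in X^*$, $s\in\mathbb R$ and $j\ge1$ put

$$v_k:=e^{-\mathrm i2^ks}u_k,\qquad w:=P(S)v,\qquad \omega_{jk}:=\min\{1,8^{j-k}\},$$

$$N_j(s,u):=\Big(\sum_k\omega_{jk}^r|w_k|^r\Big)^{1/r}.$$

The operator $P(S)$ is invertible on $\ell_r$. Hence $N_j(s,\cdot)$ is a norm, and $N_j(s,u)\le\|w\|\le C\|u\|$.

**Lemma 3.1** *Let $u\ne0$ be finitely supported. Then every $N_j(\cdot,u)$ is of class $C^2$, and for all $s$, $j\ge1$ and $n\ge0$,*

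$$2^{-j}|\partial_sN_j|\le C\|u\|, \tag{7}$$

$$\sum_{j\ge1}4^{-j}\max\{0,\partial_s^2N_j\}\le C\|u\|, \tag{8}$$

$$\sum_{k\le n}|u_k|\le C\sum_{j\le n}N_j+C\|u\|. \tag{9}$$

*Proof* The sequence $w$ is finitely supported and $N_j>0$. Since $r\ge2$, the function $N_j$ is $C^2$. Put

$$a_k:=|w_k|,\qquad \tilde a_k:=\sum_{l\ge0}8^{-l}a_{k+l},\qquad A_k:=\Big(\sum_{l\le k}a_l^r\Big)^{1/r},\qquad A_0:=0.$$

Differentiation gives $\partial_s^mw_k=(-\mathrm i2^k)^m(P(2^mS)v)_k$. Moreover,

$$\frac{P(2z)}{P(z)}=\frac{1-z}{1-z/16},\qquad \frac{P(4z)}{P(z)}=\frac{(1-2z)(1-z)}{(1-z/8)(1-z/16)} .$$

The $l$th Taylor coefficients of both functions are $O(8^{-l})$. Since $v=P(S)^{-1}w$, it follows that

$$|\partial_s^mw_k|\le C\,2^{mk}\tilde a_k,\qquad m=0,1,2. \tag{10}$$

As $\omega_{jk}2^{k-j}\le1$, we obtain $2^{-j}|\partial_sN_j|\le C\|\tilde a\|_r\le C\|u\|$. This is (7).

Let $z_k:=\omega_{jk}w_k$ and denote $s$-derivatives by primes. The concavity of the $r$th root and (10) give

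$$\partial_s^2N_j\le N_j^{1-r}\sum_k\big((r-1)|z_k|^{r-2}|z_k'|^2+|z_k|^{r-1}|z_k''|\big)\le CN_j^{1-r}\sum_k\omega_{jk}^r4^k\tilde a_k^r .$$

The weights $\theta_k:=\omega_{jk}4^{k/r}$ satisfy $\theta_k\le8\cdot4^{-1/r}\theta_{k+1}$. Therefore

$$\theta_k\tilde a_k\le\sum_{l\ge0}4^{-l/r}\theta_{k+l}a_{k+l}.$$

By Minkowski's inequality we may replace $\tilde a_k$ by $a_k$ in the estimate of $\partial_s^2N_j$, at the cost of a constant. Since $\omega_{jk}$ is nonincreasing in $k$, we also have $N_j\ge\omega_{jk}A_k$ for every $k$. Thus, omitting the terms with $A_k=0$,

$$\partial_s^2N_j\le C\sum_k\omega_{jk}4^k\frac{a_k^r}{A_k^{r-1}} .$$

Now observe that

$$\sum_j\omega_{jk}4^{k-j}\le\sum_{j\le k}2^{j-k}+\sum_{j>k}4^{k-j}\le3,\qquad \frac{a_k^r}{A_k^{r-1}}=\frac{A_k^r-A_{k-1}^r}{A_k^{r-1}}\le r(A_k-A_{k-1}).$$

The sum over $k$ telescopes, so the left-hand side of (8) is at most $C\|w\|\le C\|u\|$.

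Finally, the Taylor coefficients of $1/P$ are $O(2^{-l})$. Hence $|u_k|=|v_k|\le C\sum_{l\ge0}2^{-l}a_{k+l}$, and

$$\sum_{k\le n}|u_k|\le C\sum_{j\le n}a_j+C\sum_{j>n}2^{n-j}a_j .$$

Since $a_j\le N_j\le C\|u\|$, this yields (9). □

Choose functions $\psi$ and $m$ on $\mathbb R$ which vanish outside $[-2,2]$ and satisfy

$$\psi(\zeta)=\zeta,\qquad m(\zeta)=2-|\zeta|^{3/2}\qquad\text{for }|\zeta|\le1 .$$

We take $\psi$ smooth, and $m$ nonnegative and smooth away from $0$. Define $h:=Y+Z$, where

$$Y(t,u):=\sum_k4^{-k}\psi(2^k\tau)\operatorname{Re}v_k,\qquad Z(t,u):=\sum_j4^{-j}m(2^j\tau)N_j(s,u).$$

In the variable $u$, the function $Y$ is linear, $Z$ is a seminorm, and both are continuous.

**Lemma 3.2** *There is $L=L(q)>0$ with the following property. For every finitely supported $u$ the function $h(\cdot,u)$ is $C^1$ on $\mathbb R^2$, it satisfies $|h|+|\nabla_th|\le L\|u\|$, and*

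$$h(t,u)\le h(t',u)+\nabla_th(t',u)\cdot(t-t')+L\|u\|\,|t-t'|^2\quad\text{for all } t,t'. \tag{11}$$

*Proof* We may assume $u\neq0$. By (7), the $j$th terms of both series are $C^1$, and they and their gradients are bounded by $C2^{-j}\|u\|$. This proves the first two assertions.

Let $\tau\ne0$. Near such a point the sums are finite and $h$ is $C^2$. Let $n\ge0$ be the number of indices $j\ge1$ with $2^j|\tau|\le1$. For these indices put $\varepsilon_j:=(2^j|\tau|)^{1/2}$, so that $\sum_{j\le n}\varepsilon_j\le4$. At most one further index contributes to the derivatives at the given point.

For $j\le n$ we have $|\psi(2^j\tau)|=\varepsilon_j^2$, $\psi'(2^j\tau)=1$ and $\psi''(2^j\tau)=0$. Together with (9) this gives

$$|\partial_s^2Y|+|\partial_\tau^2Y|\le C\|u\|,\qquad |\partial_s\partial_\tau Y|\le C\sum_{j\le n}N_j+C\|u\| .$$

For $j\le n$ we also have $|m'(2^j\tau)|=\frac32\varepsilon_j$ and $m''(2^j\tau)=-\frac34\varepsilon_j^{-1}$. By (8), (7) and $m\ge0$,

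$$\partial_s^2Z\le C\|u\|,\qquad|\partial_s\partial_\tau Z|\le C\|u\|,\qquad \partial_\tau^2Z\le C\|u\|-\frac34\sum_{j\le n}\frac{N_j}{\varepsilon_j}.$$

Consequently the second derivative of $h$ in a unit direction $(\xi,\eta)$ is at most

$$C\|u\|+\sum_{j\le n}N_j\Big(C|\xi\eta|-\frac{3\eta^2}{4\varepsilon_j}\Big)\le C\|u\|+\frac{C^2}3\sum_{j\le n}\varepsilon_jN_j\le C'\|u\| .$$

Thus for a large $L$ the function $h(t,u)-L\|u\||t|^2$ is concave on each open half-plane $\pm\tau>0$, and hence on the closed ones. Being $C^1$, it is concave on $\mathbb R^2$. This is (11). □

**Theorem 3.3** *Let $1<q\le2$, $X=\ell_q$ and $T=\ ]-2,2[^2$. There is a denumerable system of the form (5), with $\|a_i^*\|=1$ and with affine functions $\lambda_i$ having uniformly bounded coefficients, such that:*

(i) *$K(t)$ is nonempty and bounded, and $\alpha_f(t)=1$, for every $t\in T$;*

(ii) *every $C^1$ selection $x$ of $K$ on an open neighborhood $V$ of the origin satisfies*

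$$\liminf_{\delta\downarrow0}\frac{\operatorname{osc}_V(Dx,\delta)}{\delta\,(\log(1/\delta))^{1/q}}\ge\frac1{2L}.$$

*In particular, (2) and (3) hold at the origin, but there is no $C^{1,1}$ selection near it.*

*Proof* Let $\mathcal U$ be a countable dense subset of the unit sphere of $X^*$ consisting of finitely supported vectors. Let $\mathcal T$ be a countable dense subset of $T$. For every $i=(u,t')\in\mathcal U\times\mathcal T$ impose the inequality

$$\langle u,x\rangle\le L^{-1}\big(h(t',u)+\nabla_th(t',u)\cdot(t-t')\big)+|t-t'|^2 .$$

It has the form (5), and Lemma 3.2 bounds the coefficients of $\lambda_i$. By (11) and the density of $\mathcal T$, the infimum of the right-hand side over $t'$ is $h(t,u)/L$. Hence

$$f(t,x)=\sup_{\|u\|=1}\big(\langle u,x\rangle-h(t,u)/L\big).$$

The function $h(t,\cdot)/L$ is continuous and sublinear, and $X$ is reflexive. So it is the support function of a nonempty bounded closed convex set, and this set is $K(t)$. By the dual formula for the distance, $\max\{0,f(t,x)\}=d(x,K(t))$. This proves (i).

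For $n\ge1$ define $u^n(s),\varphi^n(s)\in X^*$ by

$$u^n_k(s):=2^ke^{\mathrm i2^ks},\qquad \varphi^n_k(s):=-\mathrm i\,e^{\mathrm i2^ks}\qquad(k\le n),$$

all other coordinates being zero. Then $(\varphi^n)'=u^n$ and $\|\varphi^n(s)\|=n^{1/r}$.

Take $u=u^n(s)$ and $t=(s,\tau)$ with $|\tau|\le2^{-n}$. Then $v_k=2^k$ for $k\le n$, so $Y(t,u)=n\tau$. Since $P(2)=0$, the coordinate $w_k$ vanishes unless $n-3\le k\le n$, and $|w_k|\le C2^n$. Therefore

$$Z(t,u)\le C2^n\sum_j4^{-j}\omega_{jn}\le C2^{-n}.$$

Testing a point of $K(t)$ against $u$ and $-u$, we get

$$\big|L\langle u^n(s),x\rangle-n\tau\big|\le C2^{-n}\qquad\text{for } x\in K(s,\tau),\ |\tau|\le2^{-n}. \tag{12}$$

Now let $x$ be a $C^1$ selection on $V$ and choose $\rho>0$ with $[-\rho,\rho]^2\subset V$. For $2^{-n}\le\rho$ put

$$y_n(s):=L\,2^n\big(x(s,2^{-n})-x(s,0)\big),\qquad|s|\le\rho .$$

By (12),

$$\langle u^n(s),y_n(s)\rangle\ge n-C. \tag{14}$$

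The vectors $y_n(s)$ are bounded uniformly in $n$ and $s$, because $Dx$ is bounded on $[-\rho,\rho]^2$. Furthermore,

$$\|y_n'(s)\|\le L2^n\operatorname{osc}_V(Dx,2^{-n}).$$

Integrating (14) by parts over $[-\rho,\rho]$, we obtain

$$2\rho(n-C)\le n^{1/r}\Big(\|y_n(\rho)\|+\|y_n(-\rho)\|+2\rho L2^n\operatorname{osc}_V(Dx,2^{-n})\Big).$$

Hence

$$\operatorname{osc}_V(Dx,2^{-n})\ge L^{-1}2^{-n}(n^{1/q}-C_x),$$

where $C_x$ does not depend on $n$. Given a small $\delta$, choose $n$ with $2^{-n}\le\delta<2^{1-n}$. Then $2^{-n}>\delta/2$ and $n\ge\log(1/\delta)$, and (ii) follows. □

## 4 The existence of differentiable selections

We construct a selection on finer and finer lattices. At each step a new point has to be moved into the admissible set. If this is done arbitrarily, the second differences may grow by a constant at every step. However, a large second difference indicates a direction in which the admissible set is wide. The following lemma uses this room to make the correction almost orthogonal to the existing second differences.

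**Lemma 4.1** *Let $X$ be a Hilbert space, $F\subset X$ a nonempty closed convex set, $G:\mathbb R^d\to X$ a linear mapping and $\rho>0$. Suppose that $d(G\mu,F)\le\rho$ whenever $|\mu|\le1$. Then there is $e\in F$ such that*

$$\|e\|\le\rho,\qquad|G^*e|\le\rho^2/4 .$$

The point is that neither bound depends on $\|G\|$.

*Proof* Let $\Pi$ be the metric projection onto $F$, and put $b(\mu):=\Pi(G\mu)-G\mu$. The mapping $b$ is continuous and $\|b(\mu)\|\le\rho$ on the unit ball. Put $\lambda:=4/\rho^2$ and $R:=(\mathrm{Id}+\lambda GG^*)^{-1}$. The singular value decomposition gives

$$\|R\|\le1,\qquad\|\lambda G^*R\|\le\sup_{\sigma\ge0}\frac{\lambda\sigma}{1+\lambda\sigma^2}=\frac1\rho .$$

Hence $\mu\mapsto-\lambda G^*Rb(\mu)$ maps the closed unit ball of $\mathbb R^d$ continuously into itself. By Brouwer's theorem it has a fixed point $\mu$. The vector $e:=\Pi(G\mu)\in F$ satisfies

$$e=b(\mu)+G\mu=b(\mu)-\lambda GG^*Rb(\mu)=Rb(\mu).$$

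Thus $\|e\|\le\rho$ and $G^*e=-\mu/\lambda$, which gives the second bound. □

**Theorem 4.2** *Let $X$ be a Banach space, $T\subset\mathbb R^p$ open and $I$ arbitrary. Assume (2) and (3). Then there are an open neighborhood $V$ of $t_0$, a constant $C$ and a $C^1$ selection $x$ of $K$ on $V$ such that, for $0<\delta\le\frac12$:*

(i) *if $X$ is a Hilbert space, $\operatorname{osc}_V(Dx,\delta)\le C\delta\sqrt{\log(1/\delta)}$;*

(ii) *in general, $\operatorname{osc}_V(Dx,\delta)\le C\delta\log(1/\delta)$.*

*Proof* We make the reduction of Lemma 2.1. The constants $C$ below depend only on $p$, $\gamma$, $\alpha$ and $\sup_td(0,K(t))$. Put $\delta_k:=2^{-k}$. We construct bounded families $c^k=(c^k_j)_{j\in\mathbb Z^p}$ with $c_j^k\in K(\delta_kj)$. For $m=0,1,2,3$ write

$$M_{k,m}:=\delta_k^{-m}\max_{|\beta|=m}\sup_j\|(\Delta^\beta c^k)_j\|,\qquad Q_k:=1+M_{k,0}+M_{k,1}.$$

We start with points $c_j^0\in K(j)$ of norm at most $1+\sup_td(0,K(t))$.

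*Step 1: the corrections.* Suppose that $c^k$ is given and fix $l\in\mathbb Z^p$. Let $d:=p(p+1)/2$ and $\varepsilon:=32^{-p}/(2d)$. With $j(l)$ from (S1), define $G_l:\mathbb R^d\to X$ by

$$G_l\mu:=\varepsilon\sum_{|\beta|=2}\mu_\beta(\Delta^\beta c^k)_{j(l)} .$$

For $|\mu|\le1$, the vector $(Wc^k)_l+G_l\mu$ is a combination of the points $c_j^k$ with $|2j-l|_\infty\le3$. Its weights are nonnegative by (S1) and the choice of $\varepsilon$. Second differences annihilate affine functions. So the weights have sum one, and the corresponding barycenter of the parameters $\delta_kj$ is $\delta_{k+1}l$. Lemma 2.2 gives

$$d\big((Wc^k)_l+G_l\mu,\ K(\delta_{k+1}l)\big)\le\rho_k:=CQ_k\delta_k^2\qquad(|\mu|\le1).$$

Taking $\mu=0$, we can choose $e_l^k$ such that

$$c_l^{k+1}:=(Wc^k)_l+e_l^k\in K(\delta_{k+1}l),\qquad\|e_l^k\|\le2\rho_k .$$

In the Hilbert case we choose $e_l^k$ by Lemma 4.1, applied to $F=K(\delta_{k+1}l)-(Wc^k)_l$. Then in addition

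$$\big|\langle(\Delta^\beta c^k)_{j(l)},e_l^k\rangle\big|\le\frac{\rho_k^2}{4\varepsilon}\qquad\text{for all }|\beta|=2. \tag{15}$$

*Step 2: first estimates.* By (S2),

$$M_{k+1,m}\le M_{k,m}+CQ_k\delta_k^{2-m},\qquad m=0,1,2,3. \tag{16}$$

The cases $m=0,1$ give $Q_{k+1}\le(1+C\delta_k)Q_k$. Hence $Q_k\le C$ and $\rho_k\le C\delta_k^2$ for all $k$. The case $m=3$ now gives $\delta_{k+1}M_{k+1,3}\le\frac12\delta_kM_{k,3}+C$, so

$$\delta_kM_{k,3}\le C. \tag{17}$$

The case $m=2$ gives $M_{k,2}\le C(k+1)$.

*Step 3: the Hilbert case.* We improve the last estimate. Fix $l$ and $\beta$ with $|\beta|=2$, and write

$$\delta_{k+1}^{-2}(\Delta^\beta c^{k+1})_l=A+E,\qquad A:=\delta_{k+1}^{-2}(\Delta^\beta Wc^k)_l,\quad E:=\delta_{k+1}^{-2}(\Delta^\beta e^k)_l .$$

By (S2), $A$ is a convex combination of the vectors $\delta_k^{-2}(\Delta^\beta c^k)_j$ with $|2j-l|_\infty\le3$. In particular $\|A\|\le M_{k,2}$. The vector $E$ is a combination, with bounded coefficients, of at most four vectors $\delta_k^{-2}e_{l'}^k$ with $|l'-l|_\infty\le2$. In particular $\|E\|\le C$.

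For each such $l'$, the index $j(l')$ is at a bounded distance from all the indices $j$ occurring in $A$. Therefore (17) implies

$$\big\|A-\delta_k^{-2}(\Delta^\beta c^k)_{j(l')}\big\|\le C\delta_kM_{k,3}\le C .$$

Combining this with (15) and $\rho_k\le C\delta_k^2$, we get $|\langle A,\delta_k^{-2}e_{l'}^k\rangle|\le C$. Hence $|\langle A,E\rangle|\le C$, and

$$\|A+E\|^2=\|A\|^2+2\langle A,E\rangle+\|E\|^2\le M_{k,2}^2+C .$$

Thus $M_{k+1,2}^2\le M_{k,2}^2+C$, that is,

$$M_{k,2}\le C\sqrt{k+1}. \tag{18}$$

*Step 4: passage to the limit.* Put $x_k(t):=\sum_jc_j^kB(t/\delta_k-j)$. By (S3),

$$x_{k+1}(t)-x_k(t)=\sum_le_l^kB(t/\delta_{k+1}-l).$$

This difference is bounded by $C\delta_k^2$ and its derivative by $C\delta_k$. So $x_k$ converges uniformly, together with its derivative, to a $C^1$ mapping $x$, and $\|Dx-Dx_k\|\le C\delta_k$.

Given $t$, choose $j_k$ with $|\delta_kj_k-t|_\infty\le\delta_k$. Since $M_{k,1}\le C$, we have $\|x_k(t)-c^k_{j_k}\|\le C\delta_k$. Hence $c^k_{j_k}\to x(t)$. The continuity of each $g_i$ yields $x(t)\in K(t)$.

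Finally, let $|t-t'|\le\delta\le\frac12$ and choose $k$ with $\delta_{k+1}<\delta\le\delta_k$. By (S3),

$$\|Dx(t)-Dx(t')\|\le CM_{k,2}\,\delta+C\delta_k\le C(M_{k,2}+1)\delta .$$

Estimate (18) gives (i), and the last estimate of Step 2 gives (ii). It remains to take for $V$ a neighborhood of $t_0$ on which Lemma 2.1 did not change the system. □

## 5 The optimal modulus and the role of the dimensions

The two preceding sections combine into a complete answer for infinite-dimensional Hilbert spaces.

**Corollary 5.1** *Let $X$ be an infinite-dimensional Hilbert space, let $p\ge2$, and let $\eta$ be a positive function on $]0,1[$. The following assertions are equivalent:*

(a) *every system (1) satisfying (2) and (3) has a $C^1$ selection on some neighborhood $V$ of $t_0$ with $\operatorname{osc}_V(Dx,\delta)=O(\eta(\delta))$ as $\delta\downarrow0$;*

(b) *the same holds for every denumerable system with constant unit normals, with polynomials $b_i$ of degree at most two having uniformly bounded coefficients, and with $\alpha_f\equiv1$;*

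(c) *$\delta\sqrt{\log(1/\delta)}=O(\eta(\delta))$ as $\delta\downarrow0$.*

*Proof* Clearly (a) implies (b), and Theorem 4.2 shows that (c) implies (a). Assume (b). Identify $\ell_2$ with a closed subspace of $X$. Regard the system of Theorem 3.3, with $q=2$, as a system in $X$ which does not depend on the last $p-2$ parameters. Its admissible sets are $K(t)+\ell_2^\perp$, so $\alpha_f\equiv1$. Restricting a selection to the plane of the first two parameters and projecting it onto $\ell_2$ gives a selection of the original system. Now Theorem 3.3 (ii) implies (c). □

Theorem 3.3 with $q<2$ shows that the Hilbert space in Theorem 4.2 (i) cannot be replaced by an arbitrary uniformly convex and uniformly smooth space. Letting $q\downarrow1$, we see that no power of the logarithm smaller than one works in Theorem 4.2 (ii) for all reflexive spaces.

The example also has a quantitative trace in finite dimensions.

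**Proposition 5.2** *There are $c,C>0$ with the following property. For every $n$ there is a denumerable system (5) in the Euclidean space $\mathbb R^{2n}$, with unit normals, with the coefficients of all $\lambda_i$ bounded by $C$, and with $\alpha_f\equiv1$, such that*

$$\operatorname{Lip}(Dx)\ge c\sqrt n-C$$

*for every $C^{1,1}$ selection $x$ on $]-2,2[^2$.*

*Proof* Take $q=2$ and repeat the construction of Theorem 3.3 in $\mathbb C^n$, using only vectors $u$ supported in $\{1,\dots,n\}$. These include $u^n(s)$, so (14) holds for $|s|\le\pi/2$. Since $\varphi^n(\pi/2)=\varphi^n(-\pi/2)$, integration by parts gives

$$\begin{aligned}\pi(n-C)&\le\big\langle\varphi^n(\tfrac\pi2),\,y_n(\tfrac\pi2)-y_n(-\tfrac\pi2)\big\rangle-\int_{-\pi/2}^{\pi/2}\langle\varphi^n,y_n'\rangle\,ds\\&\le2\sqrt n\int_{-\pi/2}^{\pi/2}\|y_n'\|\,ds\le2\pi L\sqrt n\,\operatorname{Lip}(Dx).\end{aligned}$$

Dividing by $2\pi L\sqrt n$ completes the proof. □

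We finish by showing that two parameters are needed in Corollary 5.1. The argument is a discrete version of the familiar one for the regularity of geodesics in weakly convex sets, see [4].

**Proposition 5.3** *Let $X$ be a Hilbert space and $p=1$. If (2) and (3) hold, then $K$ has a $C^{1,1}$ selection near $t_0$.*

*Proof* Make the reduction of Lemma 2.1. Put $\delta:=1/N$ and $s_j:=t_0-\frac12+j\delta$ for $j=0,\dots,N$. Fix $c_0\in K(s_0)$. The constants below do not depend on $N$. By (3) and (6),

$$d(c,K(s_{j+1}))\le\frac\gamma\alpha(1+\|c\|)\delta\qquad\text{for } c\in K(s_j). \tag{19}$$

Successive projections, starting from $c_0$, therefore give a bounded chain of admissible points with steps at most $C\delta$.

Now let $c_j\in K(s_j)$, $1\le j\le N$, minimize the coercive convex function $\sum_j\|c_j-c_{j-1}\|^2$. By comparison with the above chain, the minimum is at most $C\delta$. The Cauchy–Schwarz inequality gives $\|c_j\|\le C$.

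Put $d_j:=(c_j-c_{j-1})/\delta$. By minimality, $c_N$ is the projection of $c_{N-1}$ onto $K(s_N)$, so $\|d_N\|\le C$ by (19). For $0<j<N$, the point $c_j$ is the projection of $(c_{j-1}+c_{j+1})/2$ onto $K(s_j)$. Lemma 2.2 yields

$$\|d_{j+1}-d_j\|\le C\delta\,(1+\|d_j\|+\|d_{j+1}\|).$$

For large $N$, backward induction gives $\|d_j\|\le C$, and then $\|d_{j+1}-d_j\|\le C\delta$.

The piecewise affine interpolants $x_N$ are thus uniformly bounded and uniformly Lipschitz. Whenever the arguments lie in the interval, they satisfy

$$d(x_N(t),K(t))\le C\delta^2,\qquad\|x_N(t+\sigma)-2x_N(t)+x_N(t-\sigma)\|\le C\sigma(\sigma+\delta)\quad(\sigma>0).$$

Let $x$ be a cluster point of $(x_N)$ in the topology of pointwise weak convergence. By weak lower semicontinuity, $x$ is a Lipschitz selection and its second differences are bounded by $C\sigma^2$. For each unit vector $u$, the function $\langle u,x(\cdot)\rangle$ is therefore both semiconvex and semiconcave, so its derivative is $C$-Lipschitz. This bound is uniform in $u$, and hence $x$ is of class $C^{1,1}$ in the interior of the interval. □
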